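# Learning from a Bandit Learner at the Optimal Rate, from Actions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Petriconi, Menet and Vernade (2026) recover the internal gap estimates of a randomized bandit learner from an oracle that reports its sampling probabilities to accuracy $\eta$. Their error bound is $\tilde O(\eta T^{-1/2})$ plus a term proportional to the fraction of exploratory rounds. We remove the oracle and improve the exponent. From one unbatched action trajectory, a windowed estimator has expected error $\tilde O(T^{-3/4})$ under correlated priors and $O(T^{-3/4})$ under independent priors. The first rate also holds for exact Thompson sampling. We prove a matching lower bound, valid even for an observer who knows the true mean rewards. With an oracle, the minimax error in the standard Gaussian model is $\Theta(\min\{\eta T^{-1/2},T^{-3/4}\})$.

## 1 Introduction

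Suppose a colleague is trying out the cafés near your office. You see where they go each day, but you never hear how the coffee was. A single choice says little about their opinion. An average over many choices is also misleading, because every visit changes that opinion. How well can you reconstruct what they believed on a given day?

Petriconi, Menet and Vernade (2026), henceforth PMV, formalize this question for bandits. They introduce a class of learners, $v$-LITE Sampling ($v$-LS), whose internal gaps are explicit functions of their sampling probabilities. Their main theorem assumes that these probabilities have already been estimated uniformly well. They establish this assumption for learners that freeze their policy over batches. For a learner that updates every round, they test sliding windows numerically and leave guarantees open (their Appendix D.3).

Our first contribution is a guarantee from actions alone, with rate $T^{-3/4}$ in place of $T^{-1/2}$ (Section 4.2). A posterior with standard deviation $\sigma$ moves the policy by about $\sigma\sqrt w$ in $w$ rounds, while frequencies over $w$ rounds have noise $1/\sqrt w$. A window of length $1/\sigma$ therefore gives probabilities to accuracy $\sigma^{1/2}$ and gaps to accuracy $\sigma^{3/2}$. The observer can compute $\sigma$, so the window needs no tuning.

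Our second contribution extends the result to Thompson sampling (TS), with no penalty for its mismatch with $v$-LS (Section 4.3). Our third is a lower bound that determines the optimal rate with and without an oracle (Section 5).

## 2 Preliminaries

There are $K\ge2$ arms with means $\theta\in\mathbb R^K$. In round $t\le T$ the learner draws $a_t\sim q_t$ and receives $r_t\sim\mathcal N(\theta_{a_t},\alpha^2)$. Let $N_a(t)$ count the pulls of $a$ through round $t$. Let $\mathcal F_t$ be the history of actions and rewards, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

### 2.1 Gaussian posteriors and TS

The learner has a prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$ and marginal variances at most $1$. Its posterior before round $t$ is $\mathcal N(\mu_t,\Sigma_t)$, with marginal variances $\sigma_{a,t}^2$. The update is
$$
\mu_{t+1}=\mu_t+k_t\xi_t,\qquad \Sigma_{t+1}=\Sigma_t-k_tk_t^\top,
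$$
$$
k_t=\frac{\Sigma_te_{a_t}}{\sqrt{\alpha^2+\sigma_{a_t,t}^2}},\qquad 
\xi_t=\frac{r_t-\mu_{a_t,t}}{\sqrt{\alpha^2+\sigma_{a_t,t}^2}} .
$$
Put $\ell_t=\log(1+\sigma_{a_t,t}^2/\alpha^2)=\log(\det\Sigma_t/\det\Sigma_{t+1})$. The maximal information gain $\gamma_T$ is the maximum of $\frac12\sum_{t\le T}\ell_t$ over action sequences (Srinivas et al., 2010). It is at most $\frac K2\log(1+T/\alpha^2)$. Concavity gives $\sigma_{a_t,t}^2\le \ell_t/\log(1+\alpha^{-2})\le(\alpha^2+\frac12)\ell_t$, so
$$
\sum_{t\le T}\sigma_{a_t,t}^2\le\bar\alpha^2\gamma_T,\qquad \bar\alpha:=\sqrt{1+2\alpha^2}. \tag{1}
$$

Our upper bounds cover two regimes. If $\theta$ is fixed, set $B=\|\theta-\mu_0\|_{\Sigma_0^{-1}}$. If $\theta$ is drawn from the prior, set $B=0$. In both cases let $\Gamma=1+\gamma_T+B^2$.

For TS, $q_t=p(\mu_t,\Sigma_t)$, where $p(\mu,\Sigma)$ is the law of $\arg\max_aY_a$ for $Y\sim\mathcal N(\mu,\Sigma)$.

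### 2.2 LITE sampling

**Definition 2.1** ($v$-LS; PMV, building on Menet et al., 2025). For a strictly increasing $C^1$ distribution function $v$, the $v$-LS learner uses
$$q_{a,t}=v\big((\mu_{a,t}-\kappa_t)/\sigma_{a,t}\big),$$
where $\kappa_t$ is determined by $\sum_aq_{a,t}=1$.

We assume throughout that $v'>0$ and that $(1+|x|)v'(x)$ is bounded. Define
$$
c_\gamma=\sup_{u\in[\gamma,1-\gamma]}(v^{-1})'(u),\qquad
L_v=1+\sup\Big\{\sum_a(1+|z_a|)v'(z_a):\sum_av(z_a)=1\Big\}.
$$
PMV's two examples are the normal distribution function $\Phi$ and $\Psi(x)=\exp(-(\sqrt{x^2+4}-x)^2/8)$. Both satisfy every condition on $v$ in this paper, with $L_v=O(\log K)$ (Appendix A).

## 3 Problem Formulation

The observer sees $a_1,\dots,a_T$ and knows $\Sigma_0$, $\alpha$ and the sampling rule. It can thus compute every $\Sigma_t$. It does not see the rewards.

**Objective.** We use PMV's loss unchanged. Let $\hat a^*$ be the most-pulled arm, with ties broken by a fixed rule. The internal gaps are $\Delta_{a,t}=\mu_{\hat a^*,t}-\mu_{a,t}$.

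**Definition 3.1** (PMV). For $\gamma\in(0,1/2)$, the relevant rounds and the inversion error are
$$
M_T^\gamma=\{t:a_t\ne\hat a^*,\ q_{a_t,t}\ge\gamma,\ q_{\hat a^*,t}\ge\gamma\},\qquad
\mathcal E_T^\gamma=\frac1T\sum_{t\in M_T^\gamma}|\hat\Delta_{a_t,t}-\Delta_{a_t,t}|.
$$

Write $t^*=T-N_{\hat a^*}(T)$ and $\tau=1+\mathbb Et^*\le T$. An *$\eta$-oracle* is any random sequence $(\tilde q_t)$ with $\max_t\|\tilde q_t-q_t\|_\infty\le\eta$ almost surely.

**Related work.** Given an $\eta$-oracle with $2\eta<\gamma$, PMV's main theorem states that their estimator iLITE satisfies
$$
\mathcal E_T^\gamma\le c_{\gamma-2\eta}\,\eta\Big(\frac{(\alpha\sqrt2+1)\sqrt{\gamma_T}+2\alpha}{\sqrt T}+\frac{t^*+1}{T}\Big). \tag{2}
$$
Their bound for batched learners is of order at least $T^{-1/2}$ for every batch size. We know of no better guarantee for this loss. Guo et al. (2022) estimate the true means rather than the beliefs. Hüyük et al. (2022) give Bayesian inference methods for the evolving beliefs of a contextual bandit learner.

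Three of our ideas have precedents elsewhere. The balance between noise and drift that selects our window is the one behind the $n^{-1/4}$ rate for spot volatility (see Jacod and Rosenbaum, 2012). Inverting TS is a choice-probability inversion in the sense of Hotz and Miller (1993), and our stability estimate for it adapts the log-concavity method of Delalande and Mérigot (2021) and Delalande (2021). Our lower bound translates the hidden path, in the spirit of the filtering bounds of Bobrovsky and Zakai (1976).

## 4 Inverting the Learner

Proofs for this section are in Appendix B.

### 4.1 Inversion with an oracle

For $v$-LS we have $\mu_{a,t}=\kappa_t+\sigma_{a,t}v^{-1}(q_{a,t})$. Given any estimate $\hat q$ of $q_t$, we use the iLITE formula with clipping:
$$
\hat\Delta_{a_t,t}=\sigma_{\hat a^*,t}\,v^{-1}([\hat q_{\hat a^*}]_\gamma)-\sigma_{a_t,t}\,v^{-1}([\hat q_{a_t}]_\gamma). \tag{3}
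$$
Here $[\cdot]_\gamma$ is projection onto $[\gamma,1-\gamma]$.

**Proposition 4.1.** *For $v$-LS and any $\eta$-oracle, estimator (3) with $\hat q=\tilde q_t$ satisfies*
$$
\mathbb E\,\mathcal E_T^\gamma\le\frac{2\bar\alpha c_\gamma\eta}{\gamma}\cdot\frac{\min\{\sqrt{\gamma_T\tau},\sqrt{KT}\}}{T}.
$$

This removes the term $t^*/T$ from (2) in expectation. With $\eta=1$ it applies to an arbitrary guess, so a rate of $T^{-1/2}$ reflects only the size of the gaps. A faster rate requires tracking how they move.

### 4.2 Windowed iLITE

Define the window frequencies and window lengths
$$
\hat q_t^{\,w}=\frac1w\sum_{s=t}^{t+w-1}e_{a_s},\qquad
w_{j,t}=\min\{\lceil\bar\alpha/\sigma_{j,t}\rceil,\ T-t+1\}.
$$

> **Algorithm 1 (Windowed iLITE).** For each $t$ with $a_t\neq\hat a^*$:
> 1. Choose $j\in\{a_t,\hat a^*\}$ with the larger $\sigma_{j,t}$, and set $w=w_{j,t}$.
> 2. Compute $\hat q=\hat q_t^{\,w}$.
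> 3. Return (3).

The policy can move only when the learner gains information or corrects a biased prediction. To measure both effects, put
$$m_t=\mathbb E[\xi_t\mid\mathcal F_{t-1},a_t],\qquad h_t=\ell_t+m_t^2,\qquad H_{t,s}=\sum_{i=t}^{s-1}h_i.$$
Let $(\|\cdot\|,\nu,L)$ denote $(\|\cdot\|_\infty,1,L_v)$ for $v$-LS and $(\|\cdot\|_{\rm TV},\sqrt K,1)$ for TS.

**Lemma 4.2.** *For both learners, $\mathbb EH_{1,T+1}\le4\Gamma$. For every $\mathcal F_{t-1}$-measurable integer $1\le w\le T-t+1$,*
$$
\mathbb E_t\|\hat q_t^{\,w}-q_t\|\le\frac{\nu}{\sqrt w}+5L\,\mathbb E_t\sqrt{H_{t,t+w}}.
$$

Summing this local estimate with a maximal inequality gives the main result.

**Theorem 1.** *For $v$-LS and every $\gamma\in(0,1/2)$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E_T^\gamma\le\frac{110\,\bar\alpha c_\gamma L_v}{\gamma}\cdot\frac{\Gamma^{3/4}\tau^{1/4}}{T}
\le\frac{110\,\bar\alpha c_\gamma L_v}{\gamma}\Big(\frac{\Gamma}{T}\Big)^{3/4}.
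$$

For $\Phi$ and $\Psi$, the number of arms enters only through $\Gamma$ and a factor $\log K$. The bound also adapts to easy instances. Since $t^*$ is at most the number of pulls outside any fixed arm, logarithmic regret with a unique best arm gives error $O(\log T/T)$.

For independent arms, the leading term needs no logarithm.

**Theorem 2.** *Suppose also that $\Sigma_0$ is diagonal and $v'$ is $\beta$-Lipschitz. Then, for an absolute constant $C$,*
$$
\mathbb E\,\mathcal E_T^\gamma\le\frac{C\bar\alpha c_\gamma}{\gamma}\Big[(1+\sqrt\beta)\Big(\frac KT\Big)^{3/4}+(L_v+\beta)\frac{\Gamma\log(eT)}{T}\Big].
$$

### 4.3 Thompson sampling

PMV treat TS as a perturbation of $v$-LS, and the policy mismatch replaces $\eta$ in (2). We invert the TS map itself. The stability estimate must involve only the variances of the two arms being compared, since rarely pulled arms keep large variances.

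**Lemma 4.3.** *Fix $\Sigma\succ0$ and suppose $p_a(\mu,\Sigma),p_b(\mu,\Sigma)\ge\gamma$ with $a\neq b$. Put $R=4\max\{\sigma_a,\sigma_b\}\sqrt{2\log(1/\gamma)}$. Then $|\mu_a-\mu_b|\le R/2$, and for every $\mu'$,*
$$
\min\big\{R,\ |(\mu'_a-\mu'_b)-(\mu_a-\mu_b)|\big\}\le\frac{50R}{\gamma^2}\,\|p(\mu',\Sigma)-p(\mu,\Sigma)\|_{\rm TV}.
$$

For TS, replace step 3 of Algorithm 1 as follows. Choose $\hat\mu$ that minimizes $\|p(\hat\mu,\Sigma_t)-\hat q\|_{\rm TV}$ to within $1/w$. Return $\hat\mu_{\hat a^*}-\hat\mu_{a_t}$ clipped to $[-R/2,R/2]$, where $R=4\sigma_{j,t}\sqrt{2\log(1/\gamma)}$.

**Theorem 3.** *For TS, this estimator satisfies, with an absolute constant $C$,*
$$
\mathbb E\,\mathcal E_T^\gamma\le\frac{C\bar\alpha\sqrt{K\log(1/\gamma)}}{\gamma^3}\cdot\frac{\Gamma^{3/4}\tau^{1/4}}T .
$$

## 5 A Matching Lower Bound

Call $\alpha=1$, $\mu_0=0$, $\Sigma_0=I$ the *standard model*.

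**Theorem 4.** *Consider the standard model with $\theta=0$, and fix $K\ge 2$ and $\gamma\in(0,1/2)$. Let the learner be $v$-LS with $\log(1/v(-x))=O(x^2)$ as $x\to\infty$, or TS with $K=2$. There are $c,T_0>0$ such that, for all $T\ge T_0$ and $\eta\in(0,1]$, some $\eta$-oracle forces every observer of the actions and the oracle to incur*
$$
\mathbb E\,\mathcal E_T^\gamma\ge c\min\{\eta T^{-1/2},\,T^{-3/4}\}.
$$
*In particular, every observer of the actions alone incurs at least $cT^{-3/4}$.*

The instance is fixed, so knowing $\theta$ does not help. The proof (Appendix C) raises about $\sqrt T$ hidden rewards and lowers the same number shortly afterwards. This displaces the beliefs temporarily while changing the likelihood by only a constant factor.

Combining Theorem 4 with Proposition 4.1 and Theorem 2 determines the rate.

**Corollary 5.1.** *In the standard model, fix $K$, $\gamma$, $B$ and $v\in\{\Phi,\Psi\}$. As $T\to\infty$, uniformly in $\eta\in(0,1]$,*
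$$
\inf_{\text{observers}}\ \sup_{\|\theta\|_2\le B}\ \sup_{\eta\text{-oracles}}\mathbb E\,\mathcal E_T^\gamma=\Theta\big(\min\{\eta T^{-1/2},T^{-3/4}\}\big).
$$
*Without an oracle, the minimax error is $\Theta(T^{-3/4})$.*

## 6 Conclusion

One action trajectory determines a learner's internal gaps at rate $T^{-3/4}$, and this rate is optimal. In the worst case, side information about the sampling probabilities improves the rate only when it is more accurate than $T^{-1/4}$.

**Limitations and future work.** Our bounds hold in expectation, whereas (2) is pathwise given the oracle. Theorems 1 and 2 need mild regularity of $v$, and for fixed $\theta$ the action-only bounds depend on $B$. The windows look forward, which is permitted here because $\hat a^*$ is already defined in hindsight. We do not claim sharp dependence on $K$ or $\gamma$. For two-armed TS, a factor $(\log T)^{3/4}$ separates the upper and lower bounds.

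## A Stability of the Sampling Rules

**Lemma A.1.** *Let $q,q'$ be the sampling distributions at $(\mu,\Sigma)$ and $(\mu',\Sigma')$, where $0\prec\Sigma'\preceq\Sigma$. Put $D=\|\mu'-\mu\|_{\Sigma^{-1}}$ and $I=\log(\det\Sigma/\det\Sigma')$. For both learners, $\|q'-q\|\le L(D+\sqrt I)$. For $v$-LS, also $\|q'-q\|_\infty\le L_v(D+I/2)$.*

*Proof.* For TS, twice the KL divergence of $\mathcal N(\mu',\Sigma')$ from $\mathcal N(\mu,\Sigma)$ is
$$D^2+\operatorname{tr}(\Sigma^{-1}\Sigma')-K+I\le D^2+I.$$
Apply Pinsker's inequality and data processing.

For $v$-LS, Cauchy–Schwarz gives $|\mu_b'-\mu_b|\le D\sigma_b$. The eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ are at most $1$ and have product $e^{-I}$. Hence $\Sigma'\succeq e^{-I}\Sigma$ and $0\le\log(\sigma_b/\sigma_b')\le I/2$.

Along a smooth path of parameters, put $z_b=(\mu_b-\kappa)/\sigma_b$ and $y_b=(\dot\mu_b-z_b\dot\sigma_b)/\sigma_b$. Differentiating $\sum_b v(z_b)=1$ to eliminate $\dot\kappa$ gives
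$$
\dot q_a=v'(z_a)y_a-\pi_a\sum_bv'(z_b)y_b,\qquad \pi_a=\frac{v'(z_a)/\sigma_a}{\sum_bv'(z_b)/\sigma_b}\in[0,1].
$$
Thus $|\dot q_a|\le\sum_bv'(z_b)|y_b|$. Move $\mu$ linearly with $\sigma$ fixed, and then move $\log\sigma$ linearly. The two moves cost at most $L_vD$ and $L_vI/2$. The bound with $\sqrt I$ follows if $I\le1$, and is trivial otherwise. ∎

**The two examples.** Write $\Psi=e^{-f^2/2}$ with $f(x)=(\sqrt{x^2+4}-x)/2$. Then $f'=-f^2/(1+f^2)$ and $\Psi'=\Psi f^3/(1+f^2)$. In particular $\Psi''$ is bounded, as is $\Phi''$. We have $|x|\le f\le1+|x|$ for $x\le0$, and $f\le\min\{1,1/x\}$ for $x>0$.

For $x\le0$, both examples therefore satisfy $v'/v\le1+|x|$ and $x^2/2\le\log(1/v)\le C(1+x^2)$. For $\Phi$ these are the usual Gaussian tail bounds. For $x>0$, $(1+x)v'(x)$ is bounded and $v\ge1/2$. So $(1+|x|)v'\le Cv(1+\log(1/v))$ everywhere. Since entropy is at most $\log K$, we get $L_v=O(\log K)$.

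## B Proofs of Section 4

### B.1 Counting contested arms

Let $\mathcal P=\{(j,t):\gamma\le q_{j,t}\le1-\gamma\}$. Membership of $(j,t)$ is $\mathcal F_{t-1}$-measurable, and each round contributes at most $1/\gamma$ pairs. If $t\in M_T^\gamma$, both $(a_t,t)$ and $(\hat a^*,t)$ lie in $\mathcal P$. Summing over $\mathcal P$ thus avoids conditioning on $\hat a^*$.

For nonnegative $\mathcal F_{t-1}$-measurable $x_{j,t}$,
$$
\mathbb E\sum_{\mathcal P}x_{j,t}\le\frac1\gamma\,\mathbb E\sum_tx_{a_t,t}. \tag{4}
$$
Moreover,
$$
\mathbb E\sum_{\mathcal P}\sigma_{j,t}^2\le\frac{\bar\alpha^2\gamma_T}\gamma,\qquad \mathbb E|\mathcal P|\le\frac{4\tau}\gamma. \tag{5}
$$
The first bound follows from (1) and (4). For the second, fix any arm $b$. At most $(1-q_{b,t})/\gamma$ arms $j\ne b$ have $(j,t)\in\mathcal P$, and $(b,t)\in\mathcal P$ requires $(1-q_{b,t})/\gamma\ge1$. So round $t$ contributes at most $2(1-q_{b,t})/\gamma$ pairs. Take $b=a_{t-1}$ for $t\ge2$. Then $\mathbb E\sum_{t\ge2}(1-q_{a_{t-1},t})$ is the expected number of switches between arms, which is at most $2\mathbb Et^*$. This proves (5).

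Put $\rho_{b,t}=\sigma_{b,t}/\sqrt{\alpha^2+\sigma_{b,t}^2}$ and $\rho_t=\rho_{a_t,t}$. Since $\alpha^2/\sigma_{b,t}^2\ge N_b(t-1)$,
$$
\rho_t^2\le\ell_t,\qquad \sigma_{b,t}\le\bar\alpha\rho_{b,t},\qquad\rho_{b,t}\le(1+N_b(t-1))^{-1/2}. \tag{6}
$$

Finally, on a relevant round, estimator (3) satisfies
$$
|\hat\Delta_{a_t,t}-\Delta_{a_t,t}|\le c_\gamma(\sigma_{a_t,t}+\sigma_{\hat a^*,t})\|\hat q-q_t\|_\infty. \tag{7}
$$
This is PMV's local estimate. It follows from the mean value theorem, because clipping cannot increase the error.

*Proof of Proposition 4.1.* By (7), $T\mathcal E_T^\gamma\le c_\gamma\eta\sum_{\mathcal P}\sigma_{j,t}$. Cauchy–Schwarz and (5) give the first bound. The second follows from (4), (6) and $\sum_t\rho_t\le2\sum_b\sqrt{N_b(T)}\le2\sqrt{KT}$. ∎

### B.2 Proof of Lemma 4.2

In the Bayesian regime $m_t=0$, so $\mathbb EH_{1,T+1}\le2\gamma_T$. For fixed $\theta$, let $V_t=\|\theta-\mu_t\|_{\Sigma_t^{-1}}^2$. Comparing exponents in Bayes' rule gives the standard ridge-regression identity
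$$V_{t+1}+\xi_t^2=V_t+(r_t-\theta_{a_t})^2/\alpha^2 .$$
Given $(\mathcal F_{t-1},a_t)$, the mean of $\xi_t^2$ is $m_t^2+1-\rho_t^2$. Telescoping and using $V_{T+1}\ge0$ gives $\mathbb E\sum_t m_t^2\le B^2+\mathbb E\sum_t\rho_t^2$. Hence $\mathbb EH_{1,T+1}\le B^2+4\gamma_T\le4\Gamma$.

In both regimes, $\zeta_i=\xi_i-m_i$ has mean zero and variance at most $1$ given $(\mathcal F_{i-1},a_i)$. Fix $s\ge t$, and let sums run over $t\le i<s$. Since $\sum k_ik_i^\top=\Sigma_t-\Sigma_s\preceq\Sigma_t$, the matrix with columns $\Sigma_t^{-1/2}k_i$ has operator norm at most $1$. Therefore
$$
D_{t,s}:=\|\mu_s-\mu_t\|_{\Sigma_t^{-1}}\le\Big(\sum m_i^2\Big)^{1/2}+\Big\|\sum k_i\zeta_i\Big\|_{\Sigma_t^{-1}}. \tag{8}
$$
Also $\|k_i\|_{\Sigma_t^{-1}}^2\le\|k_i\|_{\Sigma_i^{-1}}^2=\rho_i^2\le\ell_i$. By Lemma D.1, the last term of (8) has conditional mean at most $3\mathbb E_t(\sum\ell_i)^{1/2}$. Lemma A.1 with $I=\sum\ell_i$ now gives
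$$\mathbb E_t\|q_s-q_t\|\le5L\,\mathbb E_t\sqrt{H_{t,s}}.$$
To finish, decompose
$$
\hat q_t^{\,w}-q_t=\frac1w\sum_{s=t}^{t+w-1}(e_{a_s}-q_s)+\frac1w\sum_{s=t}^{t+w-1}(q_s-q_t). \tag{9}
$$
The first term is a martingale average whose squared Euclidean norm has conditional mean at most $1/w$. Since $\|\cdot\|\le\nu\|\cdot\|_2$, the lemma follows. ∎

### B.3 Proof of Theorem 1

In sums over $\mathcal P$, abbreviate $\sigma=\sigma_{j,t}$ and $w=w_{j,t}$. Both are $\mathcal F_{t-1}$-measurable, and $w\le2\bar\alpha/\sigma$. By (7),
$$
T\mathcal E_T^\gamma\le2c_\gamma\sum_{\mathcal P}\sigma\|\hat q_t^{\,w}-q_t\|_\infty. \tag{10}
$$
Put $Q=\bar\alpha\gamma^{-1}\Gamma^{3/4}\tau^{1/4}$. We show that, for both learners,
$$
\mathbb E\sum_{\mathcal P}\frac\sigma{\sqrt w}\le5Q,\qquad \mathbb E\sum_{\mathcal P}\sigma\sqrt{H_{t,t+w}}\le10Q. \tag{11}
$$
Lemma 4.2 then gives $T\,\mathbb E\mathcal E_T^\gamma\le2c_\gamma(5+50L_v)Q\le110c_\gamma L_vQ$, as required.

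*Noise.* Either $w\ge\bar\alpha/\sigma$, or $w=T-t+1<\bar\alpha/\sigma$. Hence
$$
\sigma/\sqrt w\le\bar\alpha^{-1/2}\sigma^{3/2}+\bar\alpha(T-t+1)^{-3/2}. \tag{12}
$$
The second term sums over $\mathcal P$ to at most $3\bar\alpha/\gamma\le3Q$. By Hölder's inequality and (5), the first contributes at most
$$\bar\alpha^{-1/2}(\mathbb E|\mathcal P|)^{1/4}\Big(\mathbb E\sum_{\mathcal P}\sigma^2\Big)^{3/4}\le\sqrt2\,Q.$$

*Drift.* Let $h^\sharp$ be the maximal function of Lemma D.2, and put $H=H_{1,T+1}$. Then
$$\sigma\sqrt{H_{t,t+w}}\le\sigma\sqrt{wh_t^\sharp}\le\sqrt{2\bar\alpha\sigma h_t^\sharp}.$$
At most $\min\{|\mathcal P|,H/(\gamma y)\}$ pairs in $\mathcal P$ have $h^\sharp_t>y$. Integrating against $\frac23y^{-1/3}dy$ gives, on every trajectory,
$$
\sum_{\mathcal P}(h_t^\sharp)^{2/3}\le3|\mathcal P|^{1/3}(H/\gamma)^{2/3}.
$$
By Hölder's inequality, (5) and Lemma 4.2, the right side has mean at most $12\gamma^{-1}\tau^{1/3}\Gamma^{2/3}$. One more application of Hölder's inequality yields
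$$
\mathbb E\sum_{\mathcal P}\sqrt{2\bar\alpha\sigma h_t^\sharp}\le\sqrt{2\bar\alpha}\Big(\frac{\bar\alpha^2\Gamma}\gamma\Big)^{1/4}\Big(\frac{12\tau^{1/3}\Gamma^{2/3}}\gamma\Big)^{3/4}\le10Q.\qquad∎
$$

### B.4 Proof of Theorem 2

We refine the drift estimate by weighting each arm according to its probability. Fix $t\le s\le t+w$ and put $x_b=|\mu_{b,s}-\mu_{b,t}|/\sigma_{b,t}$. Then $\sum_bx_b^2=D_{t,s}^2$.

First change the means while keeping $\sigma_t$ and $\kappa_t$ fixed. Coordinate $b$ moves by at most $v'(z_b)x_b+\beta x_b^2/2$, where $z_b=v^{-1}(q_{b,t})$. Moreover $v'\le\sqrt{2\beta v}$, because
$$0\le v(z-v'(z)/\beta)\le v(z)-v'(z)^2/(2\beta).$$
Next adjust $\kappa$ to restore normalization. All coordinates move in the same direction, so their total movement is at most that of the first step. Finally change the variances, using Lemma A.1. Altogether,
$$
\|q_s-q_t\|_\infty\le2\sqrt{2\beta}\sum_b\sqrt{q_{b,t}}\,x_b+\beta D_{t,s}^2+\tfrac12L_vH_{t,s}.
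$$
Squaring (8) and using martingale orthogonality gives $\mathbb E_tD_{t,s}^2\le2\mathbb E_tH_{t,s}$.

Let $\sum^{(b)}$ denote summation over $t\le i<s$ with $a_i=b$. Since the arms are independent,
$$x_b=\Big|\sum\nolimits^{(b)}\frac{\sigma_{b,i}}{\sigma_{b,t}}\rho_i(\zeta_i+m_i)\Big|.$$
The martingale part has conditional second moment at most $\rho_{b,t}\,\mathbb E_t\sum^{(b)}\rho_i$. The other part is at most $\frac12\sum^{(b)}h_i$. Cauchy–Schwarz over arms gives
$$
\mathbb E_t\sum_b\sqrt{q_{b,t}}\,x_b\le(\mathbb E_t\rho_t)^{1/2}\Big(\mathbb E_t\sum_{i=t}^{s-1}\rho_i\Big)^{1/2}+\mathbb E_tH_{t,s}\le\sqrt w\,\mathbb E_t\rho_t^\sharp+\mathbb E_tH_{t,s}.
$$
Inserting these bounds in (9),
$$
\mathbb E_t\|\hat q_t^{\,w}-q_t\|_\infty\le w^{-1/2}+3\sqrt{\beta w}\,\mathbb E_t\rho^\sharp_t+C(L_v+\beta)\mathbb E_tH_{t,t+w}.
$$

Now multiply by $\sigma$ and sum over $\mathcal P$, as in (10). By (6) and (12),
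$$
\frac{\sigma}{\sqrt w}\le\bar\alpha\rho_{j,t}^{3/2}+\bar\alpha(T-t+1)^{-3/2},\qquad
\sigma\sqrt w\,\rho_t^\sharp\le\sqrt2\,\bar\alpha\big(\rho_{j,t}^{3/2}+(\rho_t^\sharp)^{3/2}\big).
$$
By (4) and Lemma D.2, the first two terms contribute at most $C\bar\alpha\gamma^{-1}(1+\sqrt\beta)(1+\mathbb E\sum_t\rho_t^{3/2})$. By (6),
$$\sum_t\rho_t^{3/2}\le4\sum_bN_b(T)^{1/4}\le4K^{3/4}T^{1/4}.$$
For the third term, $t\le i<t+w$ implies $\sigma\le2\bar\alpha/(i-t+1)$. Exchanging sums gives
$$\sum_{\mathcal P}\sigma H_{t,t+w}\le2\bar\alpha\gamma^{-1}\log(eT)\,H_{1,T+1}.$$
Lemma 4.2 bounds the expectation of $H_{1,T+1}$ and completes the proof. ∎

### B.5 Proofs of Lemma 4.3 and Theorem 3

Write $Y=\mu+X$ with $X\sim\mathcal N(0,\Sigma)$. The standard deviation of $X_a-X_b$ is at most $2\max\{\sigma_a,\sigma_b\}$. Since $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\geq0$, we get $\mathbb P(X_b-X_a>R/2)\le\gamma/2$. Both signs of $Y_b-Y_a$ have probability at least $\gamma$. Hence $|\mu_a-\mu_b|\le R/2$, and so $\mathbb P(Y_b-Y_a>R)\le\gamma/2$.

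Let $\varepsilon$ be the total variation distance in the lemma. We may assume $\varepsilon\le\gamma/2$. Put $d=\mu'-\mu$. If $d_a=d_b$ there is nothing to prove. Otherwise, after swapping $a,b$ if necessary and adding a constant to $\mu'$, we have $d_a=0<d_b$. Let $y=\min\{R,d_b\}$, and let $\bar d$ be $d$ clipped coordinatewise to $[0,y]$. We must bound $y$.

*Monotonicity.* Let $A,\bar A,A'$ be the almost surely unique maximizers of $Y$, $Y+\bar d$ and $Y+d$. If adding a vector changes the maximizer, the new maximizer has a strictly larger entry of that vector. Both $\bar d$ and $d-\bar d$ are nondecreasing functions of $d$. So $d_A\le d_{\bar A}\le d_{A'}$, with strict inequality at each change. It follows that
$$
\mathbb E[\bar d_{\bar A}-\bar d_A]\le\mathbb E\bar d_{A'}-\mathbb E\bar d_A\le y\varepsilon, \tag{13}
$$
$$
\mathbb P(A=a,\bar A\ne a)\le\mathbb P(d_{A'}>0)-\mathbb P(d_A>0)\le\varepsilon .
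$$
Thus $E_a=\{A=\bar A=a\}$ and $E_b=\{A=b,\ Y_b-Y_a\le R\}$ each have probability at least $\gamma/2$.

*Log-concavity.* For $x\in[0,1]$ define
$$\phi_x=\frac{\max_c(Y_c+x\bar d_c)-Y_a}{R}\ge0.$$
This is jointly convex in $(x,X)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $x\mapsto\mathbb Ee^{-\phi_x}$ is log-concave. The endpoint slopes of $\phi$ are $\bar d_A/R$ and $\bar d_{\bar A}/R$, so convexity gives
$$0\le\tfrac12(\phi_0+\phi_1)-\phi_{1/2}\le(\bar d_{\bar A}-\bar d_A)/(4R).$$
Put $f=e^{-\phi_0/2}$ and $g=e^{-\phi_1/2}$, viewed as functions of $X$. By (13),
$$
\sqrt{\mathbb Ef^2\,\mathbb Eg^2}\le\mathbb Ee^{-\phi_{1/2}}\le\mathbb Efg+\frac{y\varepsilon}{4R}.
$$
Since $f,g\le1$, an independent copy $X'$ of $X$ satisfies
$$
\tfrac12\mathbb E\big(f(X)g(X')-f(X')g(X)\big)^2=\mathbb Ef^2\,\mathbb Eg^2-(\mathbb Efg)^2\le\frac{y\varepsilon}{2R}.
$$
On $E_a$ we have $f=g=1$. On $E_b$ we have $f^2\ge e^{-1}$ and $g=fe^{-y/(2R)}$. Also $1-e^{-y/(2R)}\ge y/(3R)$. Restricting to one copy in $E_a$ and the other in $E_b$, the left side is at least $(\gamma/2)^2e^{-1}(y/(3R))^2$. Hence $y\le18eR\varepsilon/\gamma^2\le50R\varepsilon/\gamma^2$. ∎

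*Proof of Theorem 3.* The choice of $\hat\mu$ gives
$$\|p(\hat\mu,\Sigma_t)-q_t\|_{\rm TV}\le2\|\hat q-q_t\|_{\rm TV}+1/w.$$
On a relevant round the true gap lies in $[-R/2,R/2]$. The clipped error is therefore at most the minimum in Lemma 4.3, and
$$
T\mathcal E_T^\gamma\le\frac{C\sqrt{\log(1/\gamma)}}{\gamma^2}\sum_{\mathcal P}\sigma\big(\|\hat q_t^{\,w}-q_t\|_{\rm TV}+w^{-1/2}\big).
$$
Apply Lemma 4.2 and (11). ∎

## C Proof of Theorem 4

Constants here may depend on $K$, $\gamma$ and the sampling rule, but not on $T$ or $\eta$. We take $T$ large and put $\delta=(1/2-\gamma)/10$.

### C.1 Two arms stay contested

**Lemma C.1.** *There are $\varepsilon\in(0,1)$ and $p_0,p_1>0$ such that the following event $G$ has probability at least $p_0$: we have $\hat a^*\in\{1,2\}$ and, for all $T/10<t\le T$,*
$$
\min_aN_a(t-1)\ge\varepsilon T,\qquad\min_aq_{a,t}\ge p_1,\qquad q_{1,t},q_{2,t}\ge\tfrac12-\delta .
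$$

*Proof.* Write $Z_a=\mu_a/\sigma_a$. We use two properties of the sampling rule.

(i) *If $\|Z\|_\infty\le x$ and $\max_b\sigma_b\le\lambda\sigma_a$, then $q_a\ge\exp(-C_0\lambda^2(1+x^2))$.* For $v$-LS, some arm $b$ has $q_b\ge1/K$, so $\kappa\le\sigma_b(x+|v^{-1}(1/K)|)$. Hence $q_a\ge v(-x-\lambda(x+|v^{-1}(1/K)|))$, and the tail assumption applies. For two-armed TS, $q_a\ge\Phi(-\sqrt2x)$.

(ii) *There are $z^\circ\in\mathbb R^K$ and $\delta'\in(0,1)$ such that $\|Z-z^\circ\|_\infty\le2\delta'$ implies $q_1,q_2\ge\frac12-\delta$, whatever the variances.* For TS take $z^\circ=0$. For $v$-LS, take a cube inside the nonempty open set where
$$|v(Z_1)-\tfrac12|<\tfrac\delta2,\qquad|v(Z_2)-\tfrac12|<\tfrac\delta2,\qquad\sum_{b\ge3}v(Z_b)<\tfrac\delta2.$$
If $\kappa\le0$ then $q_1\ge v(Z_1)$. If $\kappa>0$ then $q_1\ge1-\sum_{b\ne1}v(Z_b)$. Arm 2 is symmetric.

Represent the sum of the first $n$ rewards of arm $a$ as $\sqrt T\,W_a(n/T)$. Here the $W_a$ are independent Brownian motions, independent of the learner's randomization. After $n$ pulls, $Z_a=\sqrt T\,W_a(n/T)/\sqrt{n+1}$.

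Let $x(u)=\sqrt{\log(1/u)/(2C_0)}$. Choose $\varepsilon$ so small that $x(\varepsilon)\ge\|z^\circ\|_\infty+2$ and $2Ke^{C_0}\sqrt\varepsilon\le1/40$. Let $\Omega_0$ be the event that, for all $a$,
$$
|W_a(u)|\le\sqrt u\,x(u)\ \text{ on }(0,\varepsilon],\qquad|W_a(u)/\sqrt u-z_a^\circ|\le\delta'\ \text{ on }[\varepsilon,1].
$$
This event does not depend on $T$, and it has positive probability. Indeed, by the law of the iterated logarithm, there is $\varepsilon'<\varepsilon$ such that $|W_a(u)|\le\frac12\sqrt u\,x(u)$ on $(0,\varepsilon']$ with positive probability. Given this initial segment, the remaining constraints hold in a uniform neighborhood of some continuous path starting at $W_a(\varepsilon')$. Such a neighborhood has positive Wiener measure.

Condition on paths in $\Omega_0$. While the smallest pull count equals $n<\varepsilon T$, we have $\|Z\|_\infty\le x((n\vee1)/T)$. By (i) with $\lambda=1$, each such round selects a least-pulled arm with probability at least $e^{-C_0}\sqrt{(n\vee1)/T}$. At most $K$ such selections occur before the smallest count increases. The expected number of rounds with smallest count below $\varepsilon T$ is therefore at most
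$$Ke^{C_0}(\sqrt T+2\sqrt\varepsilon\,T)\le T/20.$$
By Markov's inequality, with conditional probability at least $1/2$ all counts are at least $\varepsilon T$ for $t>T/10$.

In that case (ii) gives $q_{1,t},q_{2,t}\ge\frac12-\delta$ for these rounds, and (i) with $\lambda=\varepsilon^{-1/2}$ gives $p_1$. Also $\sum_t(q_{1,t}+q_{2,t})\ge0.81T$. By Chebyshev's inequality for martingales, outside an event of probability $O(1/T)$, arms 1 and 2 then receive more than $2T/3$ pulls in total. This forces $\hat a^*\in\{1,2\}$. ∎

### C.2 Hiding a displacement of the beliefs

Put
$$n=\lceil\sqrt T\rceil,\qquad\chi=\min\{\eta,T^{-1/4}\},\qquad u=\frac{\sqrt\varepsilon\,\chi}{2L}\le\chi.$$
Choose at least $\sqrt T/20$ disjoint blocks of $12n$ consecutive rounds in $(T/10,T]$. Split each block into three equal parts.

*The perturbation.* Fix a block $J$. Let $g_t=1$ at the first $n$ pulls of arm 1 in its first part, and $g_t=-1$ at the first $n$ pulls of arm 1 in its last part. If there are fewer pulls, use all of them. Set $g_t=0$ elsewhere. If arm 1 has fewer than $\varepsilon T$ pulls when $J$ begins, set $g\equiv0$ instead. Thus $g_t$ depends only on $a_1,\dots,a_t$, and $\bar g_t=\sum_{i<t}g_i$ satisfies $|\bar g_t|\le n$.

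Adding $yg$ to the rewards, with the actions held fixed, adds $y\bar g_t\sigma_{1,t}^2$ to $\mu_{1,t}$. Let $q_t[y]$ be the resulting sampling distribution. By Lemma A.1, for $|y|\le u$,
$$
\|q_t[y]-q_t\|_\infty\le\frac{Lun}{\sqrt{\varepsilon T}}\le\chi. \tag{14}
$$

*The oracle.* Draw $U_J$ uniformly from $[-u,u]$, independently across blocks and of the trajectory. Report $\tilde q_t=q_t[U_J]$ for $t\in J$, and $\tilde q_t=q_t$ outside the blocks. By (14), this is an $\eta$-oracle.

With $\varphi$ the standard normal density, the outcome $\omega=(a,r,U)$ has density
$$F(\omega)=\prod_tq_{a_t,t}\,\varphi(r_t)\prod_J\frac{\mathbf 1\{|U_J|\le u\}}{2u}$$
with respect to counting measure times Lebesgue measure. For the fixed block $J$, let $S$ replace $r$ by $r+ug$ and $U_J$ by $U_J-u$. For each action sequence, $S$ is a translation. It therefore preserves the base measure.

*A good event.* For $t\in J$ define
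$$
y_t=\Big(\frac{q_{a_t,t}[u]}{q_{a_t,t}}-1\Big)\mathbf 1\{\min_aq_{a,t}\ge p_1\},\qquad X=\sum_{t\in J}(y_t-ug_tr_t).
$$
The distribution $q_t[u]$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E_ty_t=0$. By (14), $|y_t|\le\chi/p_1\le1/2$. Since $\theta=0$, the reward $r_t$ is standard normal and independent of $(\mathcal F_{t-1},a_t)$. Using $n\chi^2\le2$,
$$\mathbb EX^2\le12n\chi^2(p_1^{-2}+1)\le C_1:=48/p_1^2.$$

Let $G_J$ be the event that all of the following hold:

- $G$ occurs;
- arms 1 and 2 are each pulled at least $n$ times in each part of $J$;
- $X\ge-\sqrt{4C_1/p_0}$;
- $U_J\ge0$.

On $G$, the probabilities of either arm sum to at least $4n/3$ over each part. The corresponding count martingale has variance at most $n$. By Chebyshev's inequality, the probability that $G$ occurs and one of the six counts fails is at most $54/n$. The condition on $X$ fails with probability at most $p_0/4$. Hence
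$$\mathbb P(G_J)\ge\tfrac12(p_0-54/n-p_0/4)\ge p_0/4.$$

We now compare $\omega\in G_J$ with $S\omega$.

*The observations agree.* The actions are unchanged. Since $\sum_tg_t=0$, the beliefs outside $J$ are unchanged, and so are the reports there. Inside $J$, the shift of $U_J$ cancels the shift of the beliefs in $\tilde q_t$.

*The densities are comparable.* We have $U_J-u\in[-u,0]$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$
\log\frac{F(S\omega)}{F(\omega)}=\sum_{t\in J}\Big(\log(1+y_t)-ug_tr_t-\tfrac12u^2g_t^2\Big)\ge X-C_1\ge-C_2,
$$
where $C_2=C_1+\sqrt{4C_1/p_0}$.

*The gaps differ.* In the middle part of $J$, $\bar g_t=n$. At least $n$ of these rounds pull the arm in $\{1,2\}\setminus\{\hat a^*\}$. They are relevant under both outcomes, because $\frac12-\delta-\chi\ge\gamma$. In each of them, the two values of $\Delta_{a_t,t}$ differ by $un\sigma_{1,t}^2\ge un/T$.

Fix an observer, conditioning on any private randomness. Let $\Lambda_J$ be its total error over $M_T^\gamma\cap J$. For $\omega\in G_J$ its estimates agree at $\omega$ and $S\omega$, so
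$$\Lambda_J(\omega)+\Lambda_J(S\omega)\ge un^2/T\ge u.$$
Since $S$ preserves the base measure,
$$
2\,\mathbb E\Lambda_J\ge\int_{G_J}\big[\Lambda_J(\omega)F(\omega)+\Lambda_J(S\omega)F(S\omega)\big]\,d\omega\ge\frac{e^{-C_2}p_0}{4}\,u .
$$
Summing over the blocks and dividing by $T$ gives $\mathbb E\mathcal E_T^\gamma\ge c\chi/\sqrt T$. The statement for actions alone follows by taking $\eta=1$, since an observer may ignore the oracle. ∎

## D Technical Lemmas

The first lemma is a classical Burkholder–Lenglart inequality.

**Lemma D.1.** *Let $d_i$ be finitely many martingale differences in a Euclidean space. Suppose the conditional mean of $\|d_i\|_2^2$ is at most a predictable $b_i$. Then, with $V=\sum b_i$, we have $\mathbb E\|\sum d_i\|_2\le3\,\mathbb E\sqrt V$.*

*Proof.* Stop just before the running sum of the $b_i$ exceeds $x^2$. Chebyshev's inequality for the stopped martingale gives
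$$\mathbb P\Big(\Big\|\sum d_i\Big\|_2>x\Big)\le\mathbb P(V>x^2)+x^{-2}\,\mathbb E\min\{V,x^2\}.$$
Integrate over $x>0$. ∎

**Lemma D.2** (Hardy–Littlewood maximal inequalities). *For $x_1,\dots,x_T\ge0$, let*
$$x_t^\sharp=\max_{1\le w\le T-t+1}\frac1w\sum_{i=t}^{t+w-1}x_i.$$
*Then, for all $y>0$ and an absolute constant $C$,*
$$\#\{t:x_t^\sharp>y\}\le\frac1y\sum_tx_t,\qquad\sum_t(x_t^\sharp)^{3/2}\le C\sum_tx_t^{3/2}.$$

*Proof.* Repeatedly take the first uncovered $t$ with $x_t^\sharp>y$, together with a window starting at $t$ whose average exceeds $y$. These windows are disjoint and cover the set, which gives the first bound. Applying it to $x_t\mathbf 1\{x_t>y/2\}$ at level $y/2$ gives
$$\#\{t:x^\sharp_t>y\}\le\frac2y\sum_tx_t\mathbf 1\{x_t>y/2\}.$$
Integrating against $\frac32y^{1/2}dy$ gives the second bound. ∎
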